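# Anytime Multi-Round Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Round Influence Maximization (MRIM), an advertiser selects $k$ seeds in each of $T$ independent rounds and counts the nodes that are activated at least once. We study non-adaptive MRIM when the horizon $T$ is unknown, so that every prefix of the schedule must compete with the optimum for its own length. Round-by-round greedy selection guarantees $1/2$ here, and we show that its ratio can fall below $0.586$. Our main result is that not knowing the horizon costs nothing in the approximation ratio. For the triggering model and every fixed $\varepsilon>0$, a polynomial-time algorithm finds, with high probability, one schedule that is a $(1-1/e-\varepsilon)$-approximation at all horizons simultaneously. The constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We obtain the same ratio, in expectation at each horizon, for any monotone submodular function under a partition matroid with ordered parts. In that generality a random schedule is necessary. For MRIM, given the maximum horizon, the budget, and a constant-factor estimate of the single-round optimum, the in-expectation guarantee takes expected time near-linear in the network size.

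## 1 Introduction

A viral marketing campaign rarely has a firm end date. It may be cancelled when funding runs out, or extended when a product launch is delayed, and it is usually reviewed several times along the way. In classical influence maximization [1], the analogous uncertainty about the budget is harmless. The greedy algorithm produces one ordering of the nodes, and every prefix of it is a $(1-1/e)$-approximation for its own budget [2].

Sun, Huang, Yu and Chen [3] introduced Multi-Round Influence Maximization (MRIM), in which $k$ seeds start a fresh diffusion in each of $T$ rounds. Their within-round algorithm, WR-Greedy, fills the rounds one after another. Their cross-round algorithm, CR-Greedy, plans all $T$ rounds together. In their experiments, cross-round planning gives the larger final spread but the smallest spread after the first round. The known guarantees show a similar tension. WR-Greedy needs no knowledge of $T$ and achieves $1/2$ at every horizon [4]. The optimal ratio $1-1/e$ is achieved by algorithms that treat all rounds together [5, 6, 7], and their guarantee concerns only the end of round $T$.

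We ask whether this tension is real: *can an efficient algorithm attain $1-1/e$ after every round at once?* The optimal schedules for different horizons may use unrelated seeds, so there is no single solution to compare against. Choosing the best whole seed set in each round would work, but this step is NP-hard when $k$ is part of the input. Approximating it greedily loses a constant factor (Proposition 1).

We answer the question affirmatively, up to an arbitrarily small $\varepsilon$. The main idea is to choose the order in which the greedy algorithm visits the rounds. Suppose that round $t$ takes place with probability $z_t$, and that a fraction $\tau_t$ of its budget has been assigned. The next greedy seed goes to the round that maximizes a discrete version of
$$z_t\,\bigl(1-e^{\tau_t-1}\bigr).$$
This rule competes with an advertiser who is told the horizon in advance. It also produces upper bounds on the optima of the individual horizons. These bounds let us dispense with the probabilities $z_t$, although the optima themselves are hard to compute.

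Our results are as follows.

- (a) For a known distribution of the horizon, a deterministic greedy algorithm with value-oracle access obtains a $1-(1+1/k)^{-k}$ fraction of the expected optimum (Theorem 1).
- (b) Without such a distribution, a randomized algorithm obtains $1-1/e-\varepsilon$ in expectation at every horizon. This holds for every monotone submodular objective and extends to any nested family of budgets (Theorem 2 and Corollary 1).
- (c) For MRIM with a given maximum horizon and a constant-factor estimate of the single-round optimum, the algorithm has a scalable implementation by reverse influence sampling (Theorem 3).
- (d) For MRIM and fixed $\varepsilon$, a single schedule with ratio $1-1/e-\varepsilon$ at all horizons can be found in polynomial time with high probability (Theorem 4).

All schedules and benchmarks in this paper are non-adaptive.

### 1.1 Related Work

Kempe, Kleinberg and Tardos [1] formulated influence maximization and the triggering model. Reverse influence sampling is due to Borgs et al. [8] and was refined in the IMM algorithm [9]. Sun et al. [3] extended it to multiple rounds. They proved the ratios $1/2-\varepsilon$ for CR-Greedy and $1-e^{-(1-1/e)}-\varepsilon$ for WR-Greedy. The latter is the locally greedy algorithm of Fisher, Nemhauser and Wolsey [4], whose analysis gives $1/2$. For general $k$, this is the best polynomial-time guarantee for all horizons that we know of.

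For a known horizon, MRIM is submodular maximization under a partition matroid. Continuous greedy [5] and TabularGreedy [6] approach $1-1/e$, and Huang et al. [7] give scalable algorithms with this ratio for influence maximization. Sun, Zhang and Zhang [10, Appendix A] show that cycling through the parts greedily approaches $1-1/e$ when all capacities are large. Our rule reduces to such cycling when the horizon is known.

Sequential submodular maximization [11] optimizes a weighted sum of prefix values, and compares with the best single sequence. Multi-objective submodular maximization [12, 13] approximates targets that some single solution meets. Our benchmark is stronger, since it uses a different solution for each horizon. Incremental maximization uses this stronger benchmark under a cardinality constraint. There, Bienkowski et al. [14] beat the greedy ratio when running time is unrestricted. Balkanski et al. [15] compete with all prefixes of a known input using bounded recourse and unrestricted computation. They also pass from all prefixes to a random prefix, by minimax duality. If future parts are not known in advance, our general problem contains online submodular welfare, where efficient algorithms cannot beat $1/2$ unless $\mathrm{NP}=\mathrm{RP}$ [16].

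Several of our tools are borrowed. The function $1-e^{\tau-1}$ comes from online allocation [17, 18], and our splitting of each gain into two parts follows the primal-dual analysis of those algorithms [19]. We combine runs by multiplicative weights [20]. Reserving a few selections to make marginal gains small before rounding is also a known device; see, for example, [13].

## 2 Model and Problem Definition

### 2.1 Multi-Round Diffusion Model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. In the *triggering model*, each node independently draws a random subset of its in-neighbors, and the edges from this subset are *live*. We assume that this takes time linear in one plus the in-degree. The independent cascade model is the special case in which edges are live independently. Write $\Gamma(L,S)$ for the set of nodes reachable from $S$ in a live-edge graph $L$.

The rounds use independent, identically distributed live-edge graphs $L_1,L_2,\dots$. As in [3], the pair $(v,t)$ stands for seeding $v$ in round $t$, and $\mathcal V_t=V\times\{t\}$. A set $\mathcal S$ of pairs, with seeds $S_t$ in round $t$, has influence spread
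$$\rho(\mathcal S)=\mathbb E\,\Bigl|\bigcup_t\Gamma(L_t,S_t)\Bigr|.$$
This is an average of coverage functions, so it is monotone and submodular.

### 2.2 Anytime Multi-Round Influence Maximization

Fix a budget $1\le k\le n$ and a maximum horizon $N$. A *schedule* is a subset of $\mathcal V=\mathcal V_1\cup\dots\cup\mathcal V_N$ with at most $k$ elements in each round. For a set or multiset $X$, the *prefix* $X^T$ is its restriction to rounds $1,\dots,T$. Let $\mathrm{OPT}_T$ be the maximum of $\rho(\mathcal S^T)$ over all schedules.

**Definition 1.** A schedule $\mathcal S$ is an *anytime $\alpha$-approximation* if $\rho(\mathcal S^T)\ge\alpha\,\mathrm{OPT}_T$ for all $T\le N$. A random schedule is an anytime $\alpha$-approximation *in expectation* if $\mathbb E[\rho(\mathcal S^T)]\ge\alpha\,\mathrm{OPT}_T$ for all $T\le N$.

In MRIM we have $\mathrm{OPT}_T=n$ once $T\ge n/k$. Hence $N=\lceil n/k\rceil$ takes care of all horizons $T\ge1$, and we never need a larger $N$. The case $T=1$ contains maximum coverage. Thus no polynomial-time algorithm attains a constant $\alpha>1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [1, 21].

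The standard anytime algorithm is WR-Greedy. For $t=1,2,\dots$, it adds $k$ times an element of $\mathcal V_t$ with the largest marginal gain. It does not reach $1-1/e$, as we prove in the appendix.

**Proposition 1.** *There are independent cascade instances on which WR-Greedy, with exact marginal gains, obtains less than $0.586\,\mathrm{OPT}_2$ after two rounds.*

Sections 3 and 4 work in the following *general setting*. The sets $\mathcal V_1,\dots,\mathcal V_N$ are arbitrary disjoint nonempty sets of size at most $n$. The spread $\rho$ is replaced by any monotone submodular function $f$ with $f(\emptyset)=0$, given by a value oracle. We write $f(a\mid A)=f(A\cup\{a\})-f(A)$. We assume $\mathrm{OPT}_1>0$, since initial rounds whose elements all have value zero can be deleted.

## 3 MRIM with a Random Horizon

In this section the horizons carry given weights $w_1,\dots,w_N\ge0$, such as their probabilities. We compare $\sum_Tw_Tf(\mathcal S^T)$ with $\sum_Tw_T\mathrm{OPT}_T$.

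### 3.1 Plans

Our greedy rule improves as the budget grows, so we allow each seed to be divided into $r\ge1$ pieces. Put $q=rk$. For a multiset $X$ over $\mathcal V$, keep each copy independently with probability $1/r$, and let $\tilde X$ be the set of elements with a kept copy. Define
$$F(X)=\mathbb E[f(\tilde X)],\qquad F(a\mid X)=F(X+a)-F(X)=\tfrac1r\,\mathbb E[f(a\mid\tilde X)].$$
The marginal gain $F(a\mid X)$ is nonnegative and does not increase as $X$ grows. For $r=1$, $F$ is just $f$.

A *plan* is a multiset with exactly $q$ copies from each round. To *round* a plan, split the copies of each round into $k$ groups of size $r$, and independently select one uniformly random copy from each group.

**Lemma 1.** *Let $T\le N$.*

*(a) Every multiset $X$ satisfies $\ \mathrm{OPT}_T\le F(X)+q\sum_{t\le T}\max_{a\in\mathcal V_t}F(a\mid X)$.*

*(b) Rounding a plan $X$ gives a schedule $\mathcal S$ with $\mathbb E[f(\mathcal S^T)]\ge F(X^T)$. In particular, $F(X^T)\le \mathrm{OPT}_T$.*

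*Proof.* (a) Let $\mathcal O$ be an optimal schedule on the first $T$ rounds. Then $f(\mathcal O)\le f(\tilde X)+\sum_{a\in\mathcal O}f(a\mid\tilde X)$. Take expectations and use that $\mathcal O$ has at most $k$ elements per round.

(b) Consider a group $a_1,\dots,a_r$ of $X^T$, and condition on the set $A$ contributed by its other groups. By submodularity, keeping the copies independently gains at most $\frac1r\sum_if(a_i\mid A)$ in expectation. Selecting one uniformly gains exactly this amount. Switch the groups from the first method to the second, one at a time. ∎

### 3.2 Priority Greedy Algorithm

Let $z_t=\sum_{T\ge t}w_T$, with $z_{N+1}=0$. Define
$$\phi_i=1-\Bigl(\frac q{q+1}\Bigr)^{q+1-i}\quad(1\le i\le q+1),\qquad \beta_q=\phi_1=1-\Bigl(1+\frac1q\Bigr)^{-q}.$$
The numbers $\phi_i$ decrease to $\phi_{q+1}=0$ and satisfy
$$\phi_i+q(\phi_i-\phi_{i+1})=1\qquad(1\le i\le q).\tag{1}$$
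Since $(1+1/q)^{q+1}\ge e$, we have $\beta_q\ge1-1/e-1/q$.

A *cell* $(t,i)$, with $i\le q$, is the $i$-th position of round $t$. Its *priority* is $p_{t,i}=z_t\phi_i$, and we put $p_{t,q+1}=0$.

> **Algorithm 1: PR-Greedy (Priority Greedy)**
>
> **Input:** weights $w_1,\dots,w_N$, integers $k$ and $r$. **Output:** a plan $X$.
>
> 1. Set $X\leftarrow\emptyset$.
> 2. For each cell $(t,i)$, in nonincreasing order of priority: choose $a\in\mathcal V_t$ maximizing $F(a\mid X)$, record the gain $g_{t,i}\leftarrow F(a\mid X)$, and add a copy of $a$ to $X$.
> 3. Return $X$ and the recorded gains.

We read two quantities off the recorded gains. The first is $Y_T=\sum_{t\le T}\sum_ig_{t,i}$. For the second, take a level $u\ge0$. If $u<\beta_qz_t$, let $g_t(u)=g_{t,i}$ for the unique $i$ with $p_{t,i+1}\le u<p_{t,i}$. Otherwise let $g_t(u)=0$. Put
$$B(u)=\sum_{(t,i):\,p_{t,i}>u}g_{t,i}\;+\;q\sum_tg_t(u).$$
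Assign to horizon $T$ the interval of levels $I_T=[\beta_qz_{T+1},\beta_qz_T)$, which has length $\beta_qw_T$. When $w_T>0$, let $U_T=\min_{u\in I_T}B(u)$. Since $B$ is a step function, one pass over the sorted cells computes all $Y_T$ and $U_T$.

**Lemma 2.** *The output of PR-Greedy satisfies:*

*(a) $Y_T\le F(X^T)$ for all $T$;*

*(b) $U_T\ge\mathrm{OPT}_T$ whenever $w_T>0$;*

*(c) $\sum_Tw_TY_T\ge\beta_q\sum_{T:\,w_T>0}w_TU_T$.*

*Proof.* (a) Build $X^T$ by adding its copies in the order of their selection. Each copy is added to a sub-multiset of the multiset present when it was selected. So its marginal gain is at least its recorded gain.

(b) Fix $u\in I_T$, and let $X_u$ consist of the copies selected by cells of priority greater than $u$. These cells form an initial segment of the run, so the first sum in $B(u)$ equals $F(X_u)$. The rounds with $u<\beta_qz_t$ are exactly $1,\dots,T$. For each of them, $g_t(u)$ was the largest marginal gain in $\mathcal V_t$ with respect to a sub-multiset of $X_u$. Hence $g_t(u)\ge\max_{a\in\mathcal V_t}F(a\mid X_u)$. Lemma 1(a) gives $B(u)\ge\mathrm{OPT}_T$.

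(c) The gain $g_{t,i}$ appears in the first sum of $B(u)$ for $u<p_{t,i}$, and in the second for $p_{t,i+1}\le u<p_{t,i}$. By (1),
$$\int_0^\infty B(u)\,du=\sum_{t,i}g_{t,i}\bigl(p_{t,i}+q(p_{t,i}-p_{t,i+1})\bigr)=\sum_{t,i}z_t\,g_{t,i}=\sum_Tw_TY_T.$$
The intervals $I_T$ are disjoint, and each nonempty $I_T$ contributes at least $\beta_qw_TU_T$ to the integral. ∎

Combining the three parts with $r=1$ gives our first theorem.

**Theorem 1.** *In the general setting, for any nonnegative weights, PR-Greedy with $r=1$ deterministically returns a schedule $\mathcal S$ with*
$$\sum_Tw_Tf(\mathcal S^T)\ \ge\ \Bigl(1-\bigl(1+\tfrac1k\bigr)^{-k}\Bigr)\sum_Tw_T\,\mathrm{OPT}_T .$$
*It makes $O(Nkn)$ oracle calls.*

The number of calls is that of WR-Greedy. For the budget $k=10$ used in [3], the ratio exceeds $0.614$. The order of the cells interpolates between cycling through the rounds, when the horizon is known, and the order of WR-Greedy, when $z_t$ decays very quickly. For example, let the horizon be $1$ or $2$ with equal probability and let $k$ be large. Then about $62\%$ of the first round is filled before the second round receives its first seed.

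## 4 Anytime MRIM

We now remove the given weights. The algorithm runs PR-Greedy repeatedly and raises the weights of the horizons that were served badly. It cannot measure this against $\mathrm{OPT}_T$, so it uses the upper bounds $U_T$. Lemma 2(c) shows that nothing is lost by doing so.

To put the horizons on a common scale, let $\mathcal W$ be the output of WR-Greedy on $f$, and put $A_T=2f(\mathcal W^T)$. The numbers $A_T$ are nondecreasing, and by [4],
$$\mathrm{OPT}_T\le A_T\le2\,\mathrm{OPT}_T.\tag{2}$$
The first inequality also follows from Lemma 1(a) with $r=1$. Indeed, for $t\le T$, each of the $k$ greedy gains of round $t$ is at least $\max_{a\in\mathcal V_t}f(a\mid\mathcal W^T)$.

> **Algorithm 2: AT-Greedy (Anytime Greedy)**
>
> **Input:** integers $N$, $k$ and $r$, accuracy $0<\eta\le1/4$. **Output:** a schedule $\mathcal S$.
>
> 1. Compute $A_1,\dots,A_N$. Set $\mu_T\leftarrow1$ for all $T$, and $J\leftarrow\lceil\ln(2N)/\eta^2\rceil$.
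> 2. For $j=1,\dots,J$:
>    - run PR-Greedy with $w_T=\mu_T/A_T$ to obtain a plan $X_j$ and the numbers $Y_T,U_T$;
>    - for all $T$, set $s_{j,T}\leftarrow\bigl(Y_T-\beta_q\min\{U_T,A_T\}\bigr)/A_T$ and $\mu_T\leftarrow\mu_T(1-\eta s_{j,T})$.
> 3. Choose $j$ uniformly at random, round $X_j$, and return the result.

For $r>1$ the function $F$ may have to be estimated, so the next lemma allows errors.

**Lemma 3.** *Suppose that PR-Greedy uses and records nonnegative estimates of the gains $F(a\mid X)$, with error at most $\eta A_t/(Nq)$ for $a\in\mathcal V_t$. Then for every $T\le N$,*
$$\frac1J\sum_{j=1}^JF(X_j^T)\ \ge\ (\beta_q-16\eta)\,\mathrm{OPT}_T.$$

*Proof.* Consider one run with positive weights. Lemma 2(c) is a statement about the recorded numbers only, so it still holds. Each recorded gain is within the stated error both of the true gain of the selected element and of the largest true gain in its round at that step. The proofs of Lemma 2(a) and (b) use only gains from rounds $t\le T$, with total coefficients at most $Nq$ and $2Nq$ respectively. Therefore
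$$Y_T\le F(X^T)+\eta A_T,\qquad \min\{U_T,A_T\}\ge\mathrm{OPT}_T-2\eta A_T.\tag{3}$$

Lemma 1(b), (2) and (3) give $-1\le s_{j,T}\le2$, so the weights stay positive. Lemma 2(c) gives $\sum_T\mu_Ts_{j,T}\ge0$ before each update. Hence $\sum_T\mu_T$ never increases, and every final $\mu_T$ is at most $N$. Since $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$,
$$\ln N\ \ge\ \sum_j\ln(1-\eta s_{j,T})\ \ge\ -\eta\sum_js_{j,T}-4\eta^2J.$$
Thus $\frac1J\sum_js_{j,T}\ge-5\eta$. Substituting the definition of $s_{j,T}$ and using (3), we get
$$\frac1J\sum_jF(X_j^T)\ge\beta_q\mathrm{OPT}_T-8\eta A_T.$$
The lemma follows from (2). ∎

**Theorem 2.** *In the general setting, for every $\varepsilon\in(0,1)$, AT-Greedy with $\eta=\varepsilon/20$ and $r=\lceil1/(\eta k)\rceil$ can be implemented in time polynomial in $N$, $n$ and $1/\varepsilon$ so that*
$$\mathbb E[f(\mathcal S^T)]\ge\Bigl(1-\frac1e-\varepsilon\Bigr)\mathrm{OPT}_T\qquad\text{for all }T\le N.$$

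*Proof.* We have $q\ge1/\eta$, so $\beta_q\ge1-1/e-\eta$. The algorithm needs at most $JNqn$ estimates. For $a\in\mathcal V_t$, the gain $F(a\mid X)$ is the mean of a random variable with values in $[0,A_t]$. Use $O\bigl((Nq/\eta)^2\log(JNqn/\eta)\bigr)$ fresh samples per estimate. By Hoeffding's inequality, the hypothesis of Lemma 3 then holds with probability at least $1-\eta$. Lemmas 3 and 1(b) give the ratio $1-1/e-18\eta$. ∎

The theorem also covers uncertain per-round budgets, provided that the possibilities are nested.

**Corollary 1.** *In the general setting, let $b^1\le\dots\le b^h$ be vectors in $\{0,\dots,n\}^N$, ordered coordinatewise. In time polynomial in the input size and $1/\varepsilon$, one can compute a random list of elements for each round with the following property. For every $j$, taking the first $b^j_t$ entries of each list $t$ is, in expectation, a $(1-1/e-\varepsilon)$-approximation for the budgets $b^j$.*

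*Proof.* Order the list positions $(t,i)$ so that the positions used by each $b^j$ form an initial segment. Treat each position as a round of budget one, with its own copy of $\mathcal V_t$. Evaluate a set of copies by applying $f$ to the underlying elements. This function is monotone and submodular, so Theorem 2 applies. ∎

Another special case is submodular welfare with items arriving in a known order, where each item is a round and its elements are the possible recipients. One random allocation is within $1-1/e-\varepsilon$ of the optimum, in expectation, at every fixed stopping point.

The expectation in Theorem 2 cannot be removed. Take $k=1$ and a coverage function on two points of weights $1$ and $\varphi=(1+\sqrt5)/2$. Round 1 offers either point, and round 2 offers only the heavy one. Starting with the light point gives ratio $1/\varphi$ at $T=1$. Starting with the heavy point gives ratio $\varphi/(1+\varphi)=1/\varphi$ at $T=2$. So no single schedule beats $1/\varphi<0.619$. Section 6 shows that this obstacle disappears in MRIM.

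## 5 Scalable Implementation

We return to $\rho$ and use the multi-round reverse-reachable (RR) sets of [3]. Such a set is
$$\mathcal R=\{(x,t)\in\mathcal V: v\in\Gamma(L_t,\{x\})\}$$
for a uniformly random root $v$ and fresh live-edge graphs. By definition, $\rho(\mathcal S)=n\Pr[\mathcal S\cap\mathcal R\ne\emptyset]$. Given $\theta$ independent RR sets, let $\hat\rho(\mathcal S)$ be $n/\theta$ times the number of them that $\mathcal S$ meets.

**Lemma 4.** *Let $\ell\ge1$, $0<\delta\le1$ and $0<LB\le\mathrm{OPT}_1$, and let*
$$\theta=\Bigl\lceil\frac{3n}{\delta^2LB}\bigl((Nk+\ell)\ln(n+1)+\ln2\bigr)\Bigr\rceil.$$
*With probability at least $1-n^{-\ell}$, every schedule satisfies $|\hat\rho(\mathcal S)-\rho(\mathcal S)|\le\delta\max\{\rho(\mathcal S),LB\}$.*

*Proof.* A binomial variable with mean at most $\bar\mu$ deviates from its mean by more than $\delta\bar\mu$ with probability at most $2e^{-\delta^2\bar\mu/3}$. Apply this with $\bar\mu=\frac\theta n\max\{\rho(\mathcal S),LB\}$, and take a union bound over the at most $(n+1)^{Nk}$ schedules. ∎

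Our algorithm AT-RIS draws these sets with $\delta=\eta$ and runs AT-Greedy on $f=\hat\rho$, with the parameters of Theorem 2. No further estimation is needed. If $X(\mathcal R)$ denotes the number of copies in $X$ that lie in $\mathcal R$, then
$$F(X)=\frac n\theta\sum_{\mathcal R}\Bigl(1-\bigl(1-\tfrac1r\bigr)^{X(\mathcal R)}\Bigr),\qquad F(a\mid X)=\frac n{\theta r}\sum_{\mathcal R\ni a}\bigl(1-\tfrac1r\bigr)^{X(\mathcal R)},\tag{4}$$
with the convention $0^0=1$. Arithmetic operations have unit cost.

**Theorem 3.** *Let $\varepsilon\in(0,1)$, $\ell\ge1$, $N\le\lceil n/k\rceil$ and $0<LB\le\mathrm{OPT}_1$ be given. With probability at least $1-n^{-\ell}$ over the RR sets, the output of AT-RIS is an anytime $(1-1/e-\varepsilon)$-approximation in expectation for the horizons $T\le N$. The expected running time is*
$$O\Bigl(\frac{\mathrm{OPT}_1}{LB}\cdot\frac{N(Nk+\ell)(n+m)\log n\,\log(2N)}{\varepsilon^5}\Bigr).$$

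*Proof.* On the event of Lemma 4, $\hat\rho$ and $\rho$ differ by at most $\eta\,\mathrm{OPT}_T$ on every prefix of length $T$. Lemmas 3 and 1(b) then give
$$\mathbb E[\rho(\mathcal S^T)]\ge(1-1/e-17\eta)(1-\eta)\mathrm{OPT}_T-\eta\,\mathrm{OPT}_T\ge(1-1/e-\varepsilon)\mathrm{OPT}_T.$$

A pair $(x,t)$ lies in a random RR set with probability $\rho(\{(x,t)\})/n\le\mathrm{OPT}_1/n$. The reverse search spends time linear in one plus the in-degree of $x$ on each pair it finds. Hence the generation time and the total size $M$ of the RR sets are both $O(\theta N(n+m)\mathrm{OPT}_1/n)$ in expectation.

It remains to bound one run of PR-Greedy. Ordering the cells merges $N\le n$ sorted lists and takes $O(Nqn)$ time. If $r=1$, we maintain for each pair the number of uncovered RR sets that contain it. Each RR set is scanned when it is first covered, so the run takes $O(M+Nkn)$ time. The same bound holds for WR-Greedy. If $r>1$, then $q<2/\eta$. For each cell of round $t$, we recompute the gains (4) by scanning the round-$t$ parts of the RR sets. The run then takes $O(q(M+Nn))$ time. Multiplying by $J=O(\log(2N)/\eta^2)$ gives the stated bound. ∎

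The value $LB=k$ is always valid, and the first phase of IMM [9] is designed to compute a constant-factor lower bound. With such a bound, our running time is within a factor $O(\varepsilon^{-3}\log(2N))$ of the bound stated in [3] for ratio $1/2-\varepsilon$ at the single horizon $N$.

## 6 A Single Schedule for All Horizons

In MRIM the rounds are identically distributed, so no round can contribute more than $\mathrm{OPT}_1$. We use this to make the rounding succeed at all horizons together.

We need McDiarmid's inequality [22]. Suppose that $Z$ is a function of independent variables, and that changing the $i$-th variable changes $Z$ by at most $c_i$. Then $\Pr[Z<\mathbb EZ-\lambda]\le\exp(-2\lambda^2/\sum_ic_i^2)$ for every $\lambda>0$.

**Theorem 4.** *Consider MRIM in the triggering model. Let $\varepsilon\in(0,1)$, $\ell\ge1$ and $\eta=\varepsilon/200$. There is an algorithm that, with probability at least $1-n^{-\ell}$, outputs one schedule $\mathcal S$ with*
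$$\rho(\mathcal S^T)\ge\Bigl(1-\frac1e-\varepsilon\Bigr)\mathrm{OPT}_T\qquad\text{for all }T\ge1.$$
*Its running time is $\mathrm{poly}(n,\ell,1/\varepsilon)$ if $k\ge\eta^{-5}$, and $n^k\,\mathrm{poly}(n,\ell,1/\varepsilon)$ otherwise. In particular, it is polynomial for every fixed $\varepsilon$.*

*Proof.* Let $N=\lceil n/k\rceil$. It suffices to treat $T\le N$. Apply Lemma 4 with $LB=1$, $\delta=\eta/(nN)$ and $\ell+1$ in place of $\ell$. Except with probability $n^{-\ell-1}$,
$$|\hat\rho(\mathcal S)-\rho(\mathcal S)|\le\eta/N\quad\text{for every schedule }\mathcal S.\tag{5}$$
Assume (5) from now on, and note that $\mathrm{OPT}_1\ge1$.

**Case 1: $k<\eta^{-5}$.** Fill the rounds in order. In each round, find by enumeration the set of $k$ seeds that increases $\hat\rho$ the most. The analysis is the classical one [2].

Fix $t\le T$, and let $O_1,\dots,O_T$ be optimal seed sets for horizon $T$. Let $o_v$ be the probability that they activate $v$. Let $\pi_v$ be the probability that $\mathcal S^{t-1}$ does not activate $v$. Playing $O_j$ in round $t$ gains $\sum_v\pi_v\Pr[v\in\Gamma(L_1,O_j)]$. By the union bound, these $T$ gains sum to at least
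$$\sum_v\pi_vo_v\ge\sum_v\bigl(o_v-(1-\pi_v)\bigr)=\mathrm{OPT}_T-\rho(\mathcal S^{t-1}).$$
By (5), the deficit $\Delta_t=\mathrm{OPT}_T-\rho(\mathcal S^t)$ therefore satisfies $\Delta_t\le(1-1/T)\Delta_{t-1}+2\eta/N$. Hence $\Delta_T\le\mathrm{OPT}_T/e+2\eta$, as required.

**Case 2: $k\ge\eta^{-5}$.** Run steps 1 and 2 of AT-Greedy on $\hat\rho$ with $r=\lceil1/\eta\rceil$. Use (4) to compute $H_T=\frac1J\sum_jF(X_j^T)$, which is nondecreasing in $T$. Write $\widehat{\mathrm{OPT}}_T$ for the optimum under $\hat\rho$. Lemma 3 gives
$$H_T\ge(1-1/e-17\eta)\,\widehat{\mathrm{OPT}}_T\ge\tfrac12\widehat{\mathrm{OPT}}_T.\tag{6}$$

Let $h=\lceil\eta k\rceil\le2\eta k$. Let $\mathcal P$ be the output of WR-Greedy on $\hat\rho$ with budget $h$ per round. The plans $X_1,\dots,X_J$ together contain $Jq$ copies in each round. Form $\mathcal S$ by adding to $\mathcal P$, in each round, $k-h$ independent uniform draws from these copies.

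*Expectation.* Fix $T$ and a sampled RR set $\mathcal R$, and let $c_j=X_j^T(\mathcal R)$. By $1-x\le e^{-x}$ and convexity, the probability that the draws of the first $T$ rounds all miss $\mathcal R$ is at most
$$\exp\Bigl(-\frac{k-h}{Jq}\sum_jc_j\Bigr)\le\frac1J\sum_je^{-(k-h)c_j/q}.$$
Put $\alpha=(1-h/k)(1-1/r)$, so that $1-3\eta\le\alpha\le1$ and $(k-h)/q=\alpha/(r-1)$. Concavity and $e^{-1/(r-1)}\le1-1/r$ give
$$1-e^{-\alpha c_j/(r-1)}\ge\alpha\bigl(1-e^{-c_j/(r-1)}\bigr)\ge\alpha\bigl(1-(1-1/r)^{c_j}\bigr).$$
Summing over the RR sets and using (4), we obtain $\mathbb E[\hat\rho(\mathcal S^T)]\ge(1-3\eta)H_T$.

*Concentration.* Let $\gamma_t=\hat\rho(\mathcal P^t)-\hat\rho(\mathcal P^{t-1})$. By the greedy choice and submodularity, $\hat\rho(a\mid\mathcal P^T)\le\gamma_t/h$ for all $a\in\mathcal V_t$ and $t\le T$. So changing one draw in round $t$ changes $\hat\rho(\mathcal S^T)$ by at most $\gamma_t/h$.

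By (6), $\sum_{t\le T}\gamma_t\le2H_T$. Because the rounds are identically distributed, (5) and (6) also give
$$\gamma_t\le\hat\rho(\mathcal P\cap\mathcal V_t)\le\mathrm{OPT}_1+\eta\le\widehat{\mathrm{OPT}}_1+2\eta\le3H_1.$$
The last step uses $H_1\ge(1-\eta)/2\ge2\eta$. The sum of squares in McDiarmid's inequality is therefore at most
$$\frac k{h^2}\sum_{t\le T}\gamma_t^2\le\frac{6H_1H_T}{\eta^2k}\le6\eta^3H_1H_T.$$
Consequently,
$$\Pr\bigl[\hat\rho(\mathcal S^T)<(1-4\eta)H_T\bigr]\le\exp\Bigl(-\frac{H_T}{3\eta H_1}\Bigr).\tag{7}$$

*All horizons.* For $i\ge0$, let $T_i$ be the first horizon with $H_{T_i}\ge(1+\eta)^iH_1$, if there is one. The probability that the event in (7) occurs at some $T_i$ is at most
$$\sum_{i\ge0}e^{-(1+i\eta)/(3\eta)}=\frac{e^{-1/(3\eta)}}{1-e^{-1/3}}<\frac12.$$
Suppose that it occurs at none. For every $T$, there is some $T_i\le T$ with $H_{T_i}\ge H_T/(1+\eta)$. Monotonicity then gives
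$$\hat\rho(\mathcal S^T)\ge(1-5\eta)H_T\quad\text{for all }T\le N.\tag{8}$$

The algorithm can test (8). It repeats the draws up to $\lceil(\ell+1)\log_2n\rceil$ times and returns the first schedule that passes. The total failure probability is at most $2n^{-\ell-1}\le n^{-\ell}$. Finally, (5), (6) and (8) give $\rho(\mathcal S^T)\ge(1-1/e-24\eta)\mathrm{OPT}_T$ for every $T\le N$. ∎

Two questions remain open. We do not know whether the enumeration for small $k$ can be avoided in Theorem 4. We also do not know the best ratio when one family of lists must serve all pairs $(T,k)$, since these budgets are not nested and Corollary 1 does not apply.

## Appendix

### A Proof for Section 2 [WR-Greedy]

*Proof of Proposition 1.* We combine two copies of the usual rows-versus-columns example for greedy coverage [2]. Fix $k\ge2$. Let $W$ be a large integer for which all leaf counts below are integers.

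A *block of mass $x$* consists of a gate node and private leaves. The edges from the parents of the block to its gate have probability $1$. There are two kinds of block.

- A *sure* block has $Wx$ leaves, each reached from the gate with probability $1$.
- A *weak* block has $kWx$ leaves, each reached from the gate with probability $1/k$.

Activating the gate in one round yields $Wx$ leaves in expectation. Activating it in a second round adds nothing for a sure block, and adds $(1-1/k)Wx$ for a weak block.

The graph has nodes $o_1,\dots,o_{2k}$, $d_1,\dots,d_k$ and $d'_1,\dots,d'_k$, and two arrays of blocks. The mass of a row is divided equally among its blocks.

- The first array consists of sure blocks, in $k$ rows and $2k$ columns. Row $i$ has mass $x_i=(1-\frac1{2k})^{i-1-k}$. Block $(i,c)$ has parents $d_i$ and $o_c$.
- The second array consists of weak blocks, in $k+1$ rows and $k$ columns. Row $i\le k$ has mass $y_i=(1-\frac1k)^{i-1}$, and $y_{k+1}=k(1-\frac1k)^k$. Block $(i,c)$ has parents $o_c$ and $o_{c+k}$, and also $d'_i$ if $i\le k$.

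Summing geometric series shows that, for $i\le k$,
$$x_i=1+\frac1{2k}\sum_{j=i}^{k}x_j,\qquad y_i=\frac1k\sum_{j=i}^{k+1}y_j.\tag{9}$$
In particular, each column of the second array has mass $1$. To break ties, give each $d_i$ and $d'_i$ another $Z$ private leaves, reached with probability $1$. Here $Z$ exceeds the number of non-leaf nodes and does not depend on $W$.

We measure gains in units of $W$, at first ignoring terms that vanish as $W\to\infty$.

Suppose that $d_1,\dots,d_{i-1}$ have been chosen in round 1. By (9), node $d_i$ and every $o_c$ gain $x_i$, and every other node gains strictly less. The extra leaves decide the tie in favor of $d_i$. So for large $W$, WR-Greedy chooses $d_1,\dots,d_k$, which exhausts the first array and leaves the second untouched.

Suppose next that $d'_1,\dots,d'_{i-1}$ have been chosen in round 2. By (9), node $d'_i$ and every $o_c$ gain $y_i$, and every other node gains strictly less. So WR-Greedy chooses $d'_1,\dots,d'_k$. As $W\to\infty$, its spread in these units tends to
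$$2k(x_1-1)+k\bigl(1-(1-1/k)^k\bigr).$$

Seeding $o_1,\dots,o_k$ and then $o_{k+1},\dots,o_{2k}$ activates every sure block once and every weak block twice. This yields at least $2k(x_1-1)+(2-1/k)k=2kx_1-1$. As $k\to\infty$ we have $x_1\to\sqrt e$, and the ratio of the two quantities tends to
$$1-\frac{1+1/e}{2\sqrt e}=0.5851\ldots<0.586.\qquad∎$$
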